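# A Randomized Iterative Scheme for Variational Inequality Problems and Fixed Point Problems with an Optimal Evaluation Count for Large Families

Claude

*Autonomous unpublished manuscript*

**Abstract**—We add a randomized correction step to the scheme of Jung and Khongtham for a variational inequality with an inverse-strongly monotone mapping and a countable family of nonexpansive mappings in a real Hilbert space. Suppose that a common solution exists, that the viscosity term satisfies the usual contraction-type bound, and that its weights are small, tend to zero and have divergent sum. Then the corrected scheme converges strongly with probability one, with no summability or limit hypothesis on the family. It brings the residuals of the variational inequality and of the first $m$ mappings down to $\varepsilon$ with an expected number $O(m\Delta^{2/3}+m^{3/5+\delta}\Delta^2)$ of evaluations, against the classical $O(m\Delta^2)$. Here $\Delta=\max\{1,D/\varepsilon\}$, $D$ is an explicit bound on the distance of the iterates from their limit, and $\delta>0$ is fixed. In infinite dimension, for $m\ge\Delta^a$ with fixed $a>10/3$, the resulting order $m\Delta^{2/3}$ is optimal among randomized methods, and deterministic methods need at least order $m\Delta$.

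**Index Terms**—Fixed point, variational inequality, nonexpansive mapping, viscosity approximation, evaluation complexity

## I. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. For $B:C\to H$, write $VI(C,B)$ for the set of $v\in C$ satisfying $\langle Bv,y-v\rangle\ge0$ for all $y\in C$. The mapping $B$ is $\nu$-inverse-strongly monotone, where $\nu>0$, if $\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2$ on $C$. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ denotes its fixed point set. A bounded linear operator $A$ is strongly positive with constant $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

Extending a theorem of Jung [1] from one nonexpansive mapping to a sequence $\{T_n\}$, Khongtham [2] studied the scheme

$$
\begin{aligned}
y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_n(I+\mu A))T_nP_C(x_n-\lambda_nBx_n),\\
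x_{n+1}&=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nBy_n),
\end{aligned}\tag{1.1}
$$

where $f$ is a contraction. Theorem 3.1 of [2] gives strong convergence to the point of $\Omega=\bigcap_nF(T_n)\cap VI(C,B)$ that solves

$$
\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\qquad \nabla h=\gamma f. \tag{1.2}
$$

It assumes that $C\pm C\subset C$, that the parameters have bounded variation, that $\sum_n\sup\|T_{n+1}z-T_nz\|<\infty$ on bounded sets, and that $F(\lim_nT_n)=\bigcap_nF(T_n)$. It gives no rate.

Strong convergence for an arbitrary countable family can be obtained by forming convex combinations [3] or $W$-mappings [4]. Sulaver [5] has recently proved rates for $W$-mappings under a Hölder error bound. We ask how many evaluations are needed, without any error bound, to make the first $m$ residuals $\|x-T_ix\|$ at most $\varepsilon$. Let $\Delta\ge1$ be the ratio to $\varepsilon$ of a bound on the initial distance from a solution.

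For one mapping, Halpern's iteration needs $O(\Delta)$ evaluations [6]. For $m$ mappings, one can repeatedly search for a violated constraint and take an averaged step. This classical method needs $O(m\Delta^2)$ evaluations, which is the best bound we know for general families.

More is known for metric projections, whose residuals are convex distance functions. The accelerated method of Carmon, Jambulapati, Jin and Sidford [7] for a maximum of convex functions, improved in [8], needs $O(m\Delta^{2/3}+\Delta^2)$ evaluations up to logarithmic factors. A lower bound of order $m\Delta^{2/3}$ for that convex problem is also proved in [7]. These methods do not apply to general nonexpansive mappings, because the residual need not be convex and an evaluation does not supply a subgradient of it.

In this paper we insert one correction step into (1.1). It removes the four assumptions of [2] listed above and gives the expected count $O(m\Delta^{2/3}+m^{3/5+\delta}\Delta^2)$ for arbitrary nonexpansive mappings with a common solution. For $\delta<2/5$ this is $o(m\Delta^2)$ whenever $m$ and $\Delta$ both tend to infinity. We also show that, in infinite dimension, the count is optimal up to a constant factor for large families and cannot then be reached deterministically.

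Some change to (1.1) is unavoidable. For example, take $C=H=\mathbb R$, $B=f=T_1=0$, $T_n=I$ for $n\ge2$, and $u\neq0$. Then (1.1) converges to $(I+\mu A)^{-1}u$, whereas $\Omega=\{0\}$.

The correction uses Haugazeau's projection steps [9], iterative reweighting in the manner of Clarkson [10], and randomly timed full passes as in loopless variance reduction [11]. The key point is that each mapping has a large residual at only a bounded number of the full passes. Replacing those few points by nearby ones changes their average very little. This yields the exponent $2/3$ without acceleration and without a convex objective.

## II. PRELIMINARIES

We use the following standard facts; see [12]. The projection $P_C$ is nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. If $B$ is $\nu$-inverse-strongly monotone and $0<\lambda\le2\nu$, then $P_C(I-\lambda B)$ is nonexpansive with fixed point set $VI(C,B)$. A strongly monotone Lipschitz mapping has exactly one solution of its variational inequality on each nonempty closed convex subset of its domain.

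If $R:H\to H$ is nonexpansive, then $V=(I-R)/2$ is firmly nonexpansive, that is,

$$
\langle Vx-Vy,x-y\rangle\ge\|Vx-Vy\|^2\qquad(x,y\in H). \tag{2.1}
$$

In particular, $V$ is nonexpansive.

**Lemma 2.1** (See [13].) Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\sigma_n)a_n+\sigma_nb_n$, where $\sigma_n\in[0,1]$, $\sum_n\sigma_n=\infty$ and $\limsup_nb_n\le0$. Then $a_n\to0$.

**Lemma 2.2** (See [12].) Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex. If $z_n\in C$, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $z\in F(T)$.

The next lemma is a Hilbert space form of the classical fact that averages of approximate fixed points are approximate fixed points; compare [14].

**Lemma 2.3.** Let $V$ satisfy (2.1), and let $v_1,\dots,v_w$ lie in a ball of radius $d$. Let $\bar v$ be their mean and put $\rho=\frac1w\sum_j\|Vv_j\|$. Then $\|V\bar v\|\le\rho+\sqrt{2d\rho}$.

**Proof.** By convexity, (2.1) and $\sum_j(v_j-\bar v)=0$,

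$$
\Big\|V\bar v-\frac1w\sum_jVv_j\Big\|^2\le\frac1w\sum_j\|Vv_j-V\bar v\|^2\le\frac1w\sum_j\langle Vv_j,v_j-\bar v\rangle\le2d\rho .
$$

The triangle inequality gives the result. ∎

An *evaluation* is one call of one mapping $T_i$, or of $B$, at one point. We do not count $P_C$, $A$, $f$ or vector operations.

## III. MAIN RESULT

We first define the correction. Fix $\delta\in(0,2/5)$ and put $L=\lceil2/\delta\rceil$. The input consists of a point $v\in H$, a tolerance $\varepsilon>0$, and firmly nonexpansive mappings $V_1,\dots,V_m:H\to H$ whose set $Z$ of common zeros is nonempty.

The correction is a sequence of trials. A *trial* has a center $c\in H$ and a ratio $\kappa\ge1$. Its parameters are

$$
d=\kappa\varepsilon,\qquad w=\lceil(3L\kappa)^{2/3}\rceil,\qquad J=2w(L+1),
$$

$$
\theta=\frac{wd}{18L\kappa^2},\qquad \Lambda=(\mathrm e\,m)^{1/L},\qquad N=\frac{4\Lambda^2Jd^2}{\theta^2}.
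$$

Since $w\le6L\kappa$, we have $\theta\le d$. Define

$$
K(y)=\{q:\langle y-c,q-y\rangle\ge0\},\qquad E_i(x)=\{q:\langle V_ix,x-q\rangle\ge\|V_ix\|^2\}.
$$

Each of these sets is a half-space or all of $H$.

The trial starts with $x=b=c$ and scores $s_1=\dots=s_m=0$. It repeatedly performs one of the following two operations, chosen by independent coin tosses.

* **Scan**, with probability $1/(N+1)$. Record the point $x$. For every $i$, evaluate $V_ix$ and add $\min\{1,\|V_ix\|/\theta\}$ to $s_i$. The scans are grouped into consecutive blocks of $L+1$. At the first scan of each block, set $b=x$.
* **Move**, with probability $N/(N+1)$. Draw one index $i$ with probability $\pi_i=\Lambda^{s_i}/\sum_j\Lambda^{s_j}$. Replace $x$ by the projection of $c$ onto $K(x)\cap K(b)\cap E_i(x)$.

As soon as $\|x-c\|\ge d$, the trial ends with an *exit* at $x$. Otherwise it ends after the $J$th scan, when there are $2w$ blocks. The *radius* of a block is the largest distance of its recorded points from its first one. Select $w$ blocks of smallest radius, let $z$ be the mean of their first points, and evaluate every $V_iz$. The trial is a *success* if $\max_i\|V_iz\|\le\varepsilon$, and a *failure* otherwise.

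The correction begins with $c=v$ and $\kappa=1$, and continues as follows.

* After a failure, it repeats the trial with fresh randomness.
* After an exit at $x$, it replaces $c$ by $x$ and $\kappa$ by $\min\{2\kappa,m^{3/10}\}$, and starts a new trial.
* After a success, it returns $z$.

**Theorem 3.1.** Let $C$ be a nonempty closed convex subset of $H$. Let $B:C\to H$ be $\nu$-inverse-strongly monotone, and let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$ with
$$\Omega=\bigcap_{i\ge1}F(T_i)\cap VI(C,B)\ne\emptyset .$$
Let $u\in H$, let $A$ be strongly positive with constant $\bar\gamma$, and let $f:C\to H$ be $k$-Lipschitz. Let $\mu,\gamma>0$ satisfy $\tau:=1+\mu\bar\gamma-\gamma k>0$. Put
$$\bar A=I+\mu A,\qquad Gx=\bar Ax-\gamma f(x)-u,\qquad T_0=P_C(I-\nu B),$$
and let $\omega$ be the unique point of $VI(\Omega,G)$. Choose deterministic sequences such that

i) $0\le\alpha_n\le\tau/\|\bar A\|^2$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

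ii) $\beta_n\in[0,1]$ and $\lambda_n\in[0,2\nu]$;

iii) $m_n$ are positive integers with $m_n\to\infty$, and $\varepsilon_n>0$ with $\varepsilon_n\to0$.

Let $\Pi_n(v)$ be the output of the correction for the point $v$, the tolerance $\varepsilon_n/2$ and the mappings $(I-T_iP_C)/2$, $0\le i\le m_n$. Given $x_1\in C$, define

$$
\begin{aligned}
t_n&=P_C\Pi_n\big(T_nP_C(x_n-\lambda_nBx_n)\big),\\
y_n&=P_C\big[\alpha_n(u+\gamma f(x_n))+(I-\alpha_n\bar A)t_n\big],\\
x_{n+1}&=(1-\beta_n)y_n+\beta_nT_nP_C(y_n-\lambda_nBy_n).
\end{aligned}\tag{3.1}
$$

Then, with probability one, every correction terminates and (a) and (b) hold.

(a) The sequences $\{x_n\}$ and $\{t_n\}$ converge strongly to $\omega$. If $A$ is self-adjoint and $\gamma f=\nabla h$, then $\omega$ solves (1.2).

(b) For every $n$, $\ \max_{0\le i\le m_n}\|t_n-T_it_n\|\le\varepsilon_n$.

Moreover, put $D=\max\{\|x_1-\omega\|,\,2\|G\omega\|/\tau\}$ and $\Delta_n=\max\{1,D/\varepsilon_n\}$.

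(c) The expected number of evaluations in step $n$ is at most

$$
c_\delta\big(m_n\Delta_n^{2/3}+m_n^{3/5+\delta}\Delta_n^2\big), \tag{3.2}
$$

where $c_\delta$ depends only on $\delta$. If $m_{j+1}\ge2m_j$ and $\varepsilon_{j+1}\le\varepsilon_j$ for all $j$, then a bound of the form (3.2) holds for steps $1,\dots,n$ together.

The scheme does not use the value of $D$.

**Proof.** Steps 1–4 concern the correction, in the notation used to define it. The symbol $c_\delta$ denotes a constant that depends only on $\delta$ and may change from line to line.

*Step 1. The geometry of a trial.* The definition of $K(y)$ gives

$$
\|q-c\|^2\ge\|y-c\|^2+\|q-y\|^2\qquad(q\in K(y)). \tag{3.3}
$$

We claim that throughout a trial

$$
Z\subset K(x)\cap K(b)\qquad\text{and}\qquad x\in K(b). \tag{3.4}
$$

This holds initially because $K(c)=H$, and setting $b=x$ preserves it. Consider a move. By (2.1), $Z\subset E_i(x)$. So the closed convex set $K(x)\cap K(b)\cap E_i(x)$ contains $Z$, and the projection $x^+$ of $c$ onto it exists. By the projection inequality, this set is contained in $K(x^+)$. Since also $x^+\in K(b)$, the claim follows.

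As $x^+\in E_i(x)$, we have $\|x^+-x\|\ge\|V_ix\|$. As $x^+\in K(x)$, (3.3) gives

$$
\|x^+-c\|^2\ge\|x-c\|^2+\|V_ix\|^2 .
$$

Thus $\|x-c\|$ never decreases, and the values $\|V_ix\|^2$ at the moves that do not cause an exit add up to at most $d^2$. At most one move causes an exit, so

$$
\sum_{\text{moves}}\min\{\|V_ix\|,d\}^2\le2d^2 . \tag{3.5}
$$

By (3.3) and (3.4), every point $x$ of the trial satisfies

$$
\|x-p\|^2\le\|c-p\|^2-\|x-c\|^2\qquad(p\in Z). \tag{3.6}
$$

Likewise, a recorded point $x$ of a block with first point $b$ satisfies $\|x-b\|^2\le\|x-c\|^2-\|b-c\|^2$. If there is no exit, the squared radii of the $2w$ blocks therefore add up to at most $d^2$. Hence each selected block has radius at most $d/\sqrt w$.

*Step 2. With probability at least $1/2$, all final scores are at most $L$.* For the state just before the $j$th toss, put

$$
e_j=\sum_i\pi_i\min\{\|V_ix\|,d\}^2,
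$$

and put $e_j=0$ if the trial has already ended. Let $X$ be the sum of $e_j$ over the tosses that produce a scan.

Since $e_j$ is determined before the $j$th toss,
$$\mathbb EX=\frac1{N+1}\sum_j\mathbb Ee_j .$$
For the same reason, the left side of (3.5) has expectation $\frac N{N+1}\sum_j\mathbb Ee_j$. Hence $\mathbb EX\le2d^2/N$. By Markov's inequality, with probability at least $1/2$,

$$
X\le\frac{4d^2}N=\frac{\theta^2}{\Lambda^2J}. \tag{3.7}
$$

Consider a scan at toss $j$, with score increments $\ell_i\in[0,1]$. Because $\theta\le d$, we have $\ell_i\le\min\{\|V_ix\|,d\}/\theta$. By convexity, $\Lambda^{\ell_i}\le1+\Lambda\ell_i$. The scan therefore multiplies $\sum_i\Lambda^{s_i}$ by

$$
\sum_i\pi_i\Lambda^{\ell_i}\le1+\Lambda\sum_i\pi_i\ell_i\le\exp\big(\Lambda\sqrt{e_j}/\theta\big).
$$

The sum $\sum_i\Lambda^{s_i}$ starts at $m$, and there are at most $J$ scans. If (3.7) holds, the Cauchy–Schwarz inequality shows that at the end of the trial

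$$
\sum_i\Lambda^{s_i}\le m\exp\big(\Lambda\sqrt{JX}/\theta\big)\le\mathrm e\,m=\Lambda^L .
$$

Thus $s_i\le L$ for every $i$.

*Step 3. A trial with no exit and with all scores at most $L$ is a success.* Fix $i$. Call a scan *bad* if $\|V_ix\|\ge\theta$ at its recorded point, and *good* otherwise. Since $s_i\le L$, there are at most $L$ bad scans, and the values $\|V_ix\|$ at the good scans add up to at most $L\theta$. In particular, every block contains a good scan.

Take the point of the first good scan in each selected block, and let $z_i$ be the mean of these $w$ points. At most $L$ of them differ from the first point of their block. By the bound on the radii,

$$
\|z-z_i\|\le\frac Lw\cdot\frac d{\sqrt w}\le\frac\varepsilon3 .
$$

The chosen points lie in the ball of radius $d$ about $c$. The mean $\rho$ of $\|V_ix\|$ over them satisfies

$$
\rho\le\frac{L\theta}w=\frac{\varepsilon^2}{18d}\le\frac\varepsilon{18}.
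$$

Lemma 2.3 and the nonexpansiveness of $V_i$ now give

$$
\|V_iz\|\le\|z-z_i\|+\rho+\sqrt{2d\rho}\le\frac\varepsilon3+\frac\varepsilon{18}+\frac\varepsilon3<\varepsilon .
$$

This holds for every $i$, so the trial is a success. By Step 2, a trial therefore fails with probability at most $1/2$.

*Step 4. The cost of the correction.* The scans and the final test use at most $m(J+1)$ evaluations of the mappings $V_i$. The expected number of moves is at most

$$
NJ=4\Lambda^2\big(36L(L+1)\kappa^2\big)^2 .
$$

Call the successive trials with the same $c$ and $\kappa$ a *round*. A round ends with an exit or a success, and it contains at most two trials in expectation. Also $\Lambda^2\le(\mathrm e\,m)^\delta$. By Wald's identity, the expected cost of a round, conditionally on the past, is at most

$$
c_\delta\big(m\kappa^{2/3}+m^\delta\kappa^4\big). \tag{3.8}
$$

Put $\Delta=\max\{1,\operatorname{dist}(v,Z)/\varepsilon\}$ and $p=P_Zv$. By (3.6), each exit decreases $\|c-p\|^2$ by at least $\kappa^2\varepsilon^2$. Hence the sum of $\kappa^2$ over all exits is at most $\Delta^2$. In particular there are finitely many rounds, and the correction terminates almost surely.

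The first round has $\kappa=1$, and each later ratio is at most twice that of the preceding exit. Thus on every run

$$
\kappa\le2\Delta\ \text{ in each round},\qquad\sum_{\text{rounds}}\kappa^2\le5\Delta^2 .
$$

Write $\kappa_*=m^{3/10}$. The ratios smaller than $\kappa_*$ are distinct powers of $2$. Consequently

$$
\sum_{\kappa<\kappa_*}m\kappa^{2/3}\le5m\Delta^{2/3},\qquad
\sum_{\kappa=\kappa_*}m\kappa^{2/3}\le5m\kappa_*^{-4/3}\Delta^2=5m^{3/5}\Delta^2,
$$

and

$$
\sum_{\text{rounds}}m^\delta\kappa^4\le5m^\delta\kappa_*^2\Delta^2=5m^{3/5+\delta}\Delta^2 .
$$

Summing (3.8), the expected cost of the correction is at most

$$
c_\delta\big(m\Delta^{2/3}+m^{3/5+\delta}\Delta^2\big). \tag{3.9}
$$

The output $z$ has passed the final test and is a mean of points of the last trial. Applying (3.6) to that trial and to the preceding exits, we obtain

$$
\max_i\|V_iz\|\le\varepsilon,\qquad\|z-p\|\le\|v-p\|\quad(p\in Z). \tag{3.10}
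$$

*Step 5. The scheme (3.1).* The zeros of $(I-T_iP_C)/2$ are the fixed points of $T_i$, so $\Omega\subset Z$ in every correction. If $z$ is the output of $\Pi_n$, then for $0\le i\le m_n$,

$$
\|t_n-T_it_n\|=\|P_Cz-P_CT_iP_Cz\|\le\|z-T_iP_Cz\|\le\varepsilon_n .
$$

This proves (b).

The mapping $T_nP_C(I-\lambda_nB)$ is nonexpansive and fixes $\omega$. With (3.10), this gives

$$
\|t_n-\omega\|\le\|x_n-\omega\|,\qquad\|x_{n+1}-\omega\|\le\|y_n-\omega\|\le\|g_n-\alpha_nG\omega\|, \tag{3.11}
$$

where $g_n=(I-\alpha_n\bar A)(t_n-\omega)+\alpha_n\gamma(f(x_n)-f(\omega))$. By condition i),

$$
\|I-\alpha_n\bar A\|\le\big(1-2\alpha_n(1+\mu\bar\gamma)+\alpha_n^2\|\bar A\|^2\big)^{1/2}\le1-\alpha_n(1+\mu\bar\gamma)+\frac{\alpha_n\tau}2 .
$$

Put $\sigma_n=\alpha_n\tau/2$, which lies in $[0,1/2]$. Then $\|g_n\|\le(1-\sigma_n)\|x_n-\omega\|$. By (3.11) and induction, $\|x_n-\omega\|\le D$ for all $n$.

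The input of $\Pi_n$ is therefore within distance $D$ of $Z$. Apart from $\Pi_n$, step $n$ uses four evaluations. Applying (3.9) with $m_n+1$ mappings and tolerance $\varepsilon_n/2$ proves (3.2). If $m_{j+1}\ge2m_j$ and $\varepsilon_{j+1}\le\varepsilon_j$, the bounds (3.2) grow by a factor of at least $2^{3/5}$ at each step. Their sum is then at most a constant times the last one. This proves (c).

Squaring (3.11) gives

$$
\|x_{n+1}-\omega\|^2\le(1-\sigma_n)\|x_n-\omega\|^2+\frac{2\sigma_n}\tau\big(\alpha_n\|G\omega\|^2-2\langle G\omega,g_n\rangle\big). \tag{3.12}
$$

By (b) and condition iii), $t_n-T_it_n\to0$ for each $i\ge0$. Lemma 2.2 shows that every weak cluster point of the bounded sequence $\{t_n\}$ lies in $\Omega$. Since $\omega\in VI(\Omega,G)$ and $g_n-(t_n-\omega)\to0$, we get $\liminf_n\langle G\omega,g_n\rangle\ge0$. Lemma 2.1 applied to (3.12) yields $x_n\to\omega$, and (3.11) yields $t_n\to\omega$.

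Finally, if $A$ is self-adjoint and $\gamma f=\nabla h$, then the strongly monotone mapping $G$ is the gradient of the objective in (1.2). Hence $\omega$ is its minimizer. This proves (a). ∎

We turn to lower bounds. Let $\mathcal P(m,R)$ be the class of problems given by a closed convex set $C\ni0$ and nonexpansive mappings $T_1,\dots,T_m:C\to C$ that have a common fixed point of norm at most $R$. An *$\varepsilon$-solution* is a point $x\in C$ with $\max_i\|x-T_ix\|\le\varepsilon$.

A *method* knows $C$, $m$, $R$ and $\varepsilon$. It chooses each query $(i,x)$, with $x\in C$, and its final output in $C$ as functions of the earlier answers. A randomized method may also use a random seed, and its choices are assumed measurable.

The construction in part (a) below adapts the hidden chain of [7] to evaluations of mappings. That in part (b) adapts the adversary of Woodworth and Srebro [15].

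**Theorem 3.2.** Let $H$ be infinite-dimensional, and let $\Delta=R/\varepsilon\ge12$.

(a) Let $m\ge\Delta^{2/3}$. For every randomized method there is a problem in $\mathcal P(m,R)$ on which, with probability at least $1/2$, it does not output an $\varepsilon$-solution within $m\Delta^{2/3}/200$ evaluations.

(b) Let $m\ge2$. For every deterministic method there is a problem in $\mathcal P(m,R)$ on which it does not output an $\varepsilon$-solution within $m\Delta/18$ evaluations.

**Proof.** By scaling, we may take $R=1$.

(a) Put $r=\lfloor(4\varepsilon)^{-2/3}\rfloor$ and $Q=\lfloor mr/32\rfloor$. Then $1\le r\le m/2$ and $mr/32\ge m\Delta^{2/3}/200$. Let $C$ be the closed unit ball of a subspace of finite dimension $n\ge r+4(Q+1)r/\varepsilon^2$.

Choose a uniformly random orthonormal system $v_1,\dots,v_r$ in that subspace. Independently, choose a uniformly random injection $\sigma:\{1,\dots,r\}\to\{1,\dots,m\}$. Define

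$$
C_1=\{x\in C:\langle x,v_1\rangle\ge r^{-1/2}\},\qquad C_j=\{x\in C:\langle x,v_{j-1}-v_j\rangle\le2\varepsilon\}\quad(2\le j\le r).
$$

Let $T_{\sigma(j)}=P_{C_j}$, and let all other $T_i$ be the identity. The unit vector $r^{-1/2}\sum_jv_j$ is a common fixed point. An $\varepsilon$-solution $x$ is within $\varepsilon$ of each $C_j$. Since $r^{-1/2}\ge4r\varepsilon$, it satisfies

$$
\langle x,v_r\rangle\ge r^{-1/2}-\varepsilon-(r-1)(2+\sqrt2)\varepsilon>\varepsilon . \tag{3.13}
$$

Run the method for at most $Q$ queries against the following auxiliary oracle. It keeps a level $l$, initially $0$. It answers a query $(i,x)$ correctly if $i=\sigma(j)$ for some $j\le l+1$, and returns $x$ otherwise. When $i=\sigma(l+1)$, the level increases by one.

Fix $l<r$, and condition on the seed, on all the $v_j$, and on $\sigma(1),\dots,\sigma(l)$. This determines the run until level $l$ is reached. It also determines the list of indices that the method would then query as long as the level stays at $l$. The index $\sigma(l+1)$ is uniform among at least $m/2$ values. So the probability that level $l$ is reached and then left within $m/16$ queries is at most $1/8$.

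Reaching level $r$ within $Q$ queries requires this to happen for at least $r/2$ levels. By Markov's inequality, that has probability at most $1/4$.

Next, the event that a given query or output occurs at level $l$, and its point $x$ on that event, are determined by the seed, $\sigma$ and $v_1,\dots,v_l$. Given these, each $v_j$ with $j>l$ is uniform on the unit sphere of a subspace of dimension $n-l$. Hence the conditional expectation of $\langle x,v_j\rangle^2$ is at most $1/(n-r)$. By Markov's inequality, a union bound and the choice of $n$, with probability at least $3/4$ all query points and the output, if any, satisfy

$$
|\langle x,v_j\rangle|\le\varepsilon\quad\text{for every }j\text{ above the current level}. \tag{3.14}
$$

Under (3.14), a point queried at level $l$ lies in $C_j$ for all $j\ge l+2$. The auxiliary answers are then the true answers. Thus, with probability at least $1/2$, the true run coincides with the auxiliary run, stays below level $r$, and any output satisfies $\langle x,v_r\rangle\le\varepsilon$. By (3.13), such an output is not an $\varepsilon$-solution. Averaging over the random problem gives one fixed problem with the stated property.

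(b) Put $r=\lceil\Delta/3\rceil-2$, so that $r\ge\Delta/6$ and $r+1<\Delta/3$. Take $C=H$. Since $r\lfloor m/2\rfloor\ge m\Delta/18$, we may add dummy queries and assume that the method makes $r$ batches of $\lfloor m/2\rfloor$ successive queries and then gives its output. Let $I_j$ be the set of indices not queried in batch $j$. Then $|I_j|\ge m/2$.

Fix a unit vector $v_0$. After batch $j$, choose a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to all points queried so far. Choose $v_r$ orthogonal to the output as well. Let $T_i$ be the projection onto

$$
\big\{x:\langle x,v_0\rangle=(r+1)^{-1/2},\ \ \langle x,v_{j-1}\rangle=\langle x,v_j\rangle\text{ for all }j\text{ with }i\in I_j\big\}.
$$

The unit vector $(r+1)^{-1/2}\sum_{j=0}^rv_j$ is a common fixed point.

The answers can be given while this construction proceeds. Indeed, suppose $(i,x)$ is queried in batch $j$. Then $i\notin I_j$, so the equations defining $T_i$ split into two groups. The first involves only $v_0,\dots,v_{j-1}$ and is already known. The second consists of homogeneous equations involving only $v_j,\dots,v_r$, and these vectors will be orthogonal to $x$. Hence $T_ix$ is determined by the first group.

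Suppose the output $x$ is an $\varepsilon$-solution. Put $\xi_j=\langle x,v_j\rangle$, so that $\xi_r=0$. If $i\in I_j$, then $\xi_{j-1}-\xi_j=\langle x-T_ix,v_{j-1}-v_j\rangle$. By Bessel's inequality,

$$
\sum_{j:\,i\in I_j}(\xi_{j-1}-\xi_j)^2\le4\varepsilon^2\qquad(1\le i\le m).
$$

Summing over $i$ gives $\sum_{j=1}^r(\xi_{j-1}-\xi_j)^2\le8\varepsilon^2$, and so $|\xi_0|\le\sqrt{8r}\,\varepsilon$. Therefore

$$
(r+1)^{-1/2}\le\varepsilon+\sqrt{8r}\,\varepsilon\le3\sqrt{r+1}\,\varepsilon .
$$

This contradicts $r+1<\Delta/3$. ∎

**Corollary 3.3.** Let $H$ be infinite-dimensional and fix $a>10/3$. Let $\Delta=R/\varepsilon\ge12$ and $m\ge\Delta^a$. Among randomized methods that find an $\varepsilon$-solution almost surely on $\mathcal P(m,R)$, the optimal worst-case expected number of evaluations is $\Theta(m\Delta^{2/3})$, with constants depending only on $a$. The scheme (3.1) attains this order.

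**Proof.** The lower bound follows from Theorem 3.2(a). For the upper bound, apply Theorem 3.1 with $B=0$, $f=0$, $x_1=u=0$, $A=I$, $\bar\gamma=1$, $k=0$, $T_i=I$ for $i>m$, $m_1=m$ and $\varepsilon_1=\varepsilon$. Then $\omega=P_\Omega0$ and $D\le2R$. Take $\delta=\frac25-\frac4{3a}$. The hypothesis $m\ge\Delta^a$ gives $m^{3/5+\delta}\Delta^2\le m\Delta^{2/3}$. Hence $t_1$ is an $\varepsilon$-solution obtained at the stated cost. ∎

## IV. CONCLUSION

With one randomized correction step, the strong convergence asserted in Theorem 3.1 of [2] holds almost surely for every countable family of nonexpansive mappings that shares a solution with the variational inequality. The subspace, bounded variation, summability and limit assumptions are no longer needed. The corrected scheme also certifies its residuals, and for every $\delta>0$ it lowers the classical count $O(m\Delta^2)$ to an expected $O(m\Delta^{2/3}+m^{3/5+\delta}\Delta^2)$.

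In infinite dimension, and for $m\ge\Delta^a$ with $a>10/3$, this count is optimal up to a constant factor. Since the lower bound uses only projections, general nonexpansive mappings are no harder than projections in that range.

The bounds concern residuals; we claim no rate for $\|x_n-\omega\|$. We have not determined the optimal count for smaller families, or whether the deterministic lower bound of order $m\Delta$ is attained for large ones.
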